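\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\bm{1}}
\newcommand{\rr}{\bm{\rho}_\partial}
\newcommand{\rt}{\tilde{\bm{\rho}}_\partial}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\at}{\tilde{\bm{\alpha}}}

\title{A Short Proof of Patternwise Unsolvability\\ for the Information Flow on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state is broadcast from the root of a $d$-ary tree through a noisy channel, and only the leaves are observed. Manuel (2022) gave a condition on the channel under which every observation becomes uninformative about the root as the tree gets deeper.

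We give a short, self-contained proof of this theorem, under a weaker hypothesis that is sharp for the binary symmetric channel. We measure a likelihood vector by its contrast, $(\max-\min)/(\max+\min)$. The contrast is subadditive under entrywise products and is contracted by the channel, and each fact takes one displayed line to prove.

We also show that the children-to-parent inequality behind the original proof is false with its stated constants, and we prove a corrected version.
\end{abstract}

\section{Introduction}

Take a rooted tree in which no node has more than $d$ children and every leaf lies at depth $g$. The root $R$ receives a random state from the alphabet $\mathbb{A}=\{0,\dots,K\}$, $K\ge 1$, according to a prior $\bm{\mu}>0$. A node in state $i$ passes state $j$ to a child with probability $p_{ij}$, independently for each child. The channel $P=(p_{ij})$ is an irreducible, aperiodic Markov matrix. We write $\bm{\pi}>0$ for its equilibrium distribution and $\pi_*:=\min_i\pi_i$.

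\medskip

The states at the leaves form a \emph{pattern} $\partial$, from which one would like to recover the state of $R$. Following \cite{Manuel}, this reconstruction problem is called \emph{unsolvable} if the posterior at the root approaches the prior as $g\to\infty$, whichever pattern is observed.

\medskip

Let $C$ be a factor by which $P$ contracts the $L_2(\pi)$-norm of centered likelihood vectors (Eq.~\ref{eq:C} below). The theorem announced in the introduction of \cite{Manuel}, and stated there as Theorem~8.1, says that the problem is unsolvable when
\begin{equation}\label{eq:old}
Cd<\min\Big\{\frac13,\ \frac{\pi_*}{\sqrt{1-\pi_*}}\Big\}.
\end{equation}
In Theorem~\ref{thm:main} we reach the same conclusion from the weaker condition
\begin{equation}\label{eq:new}
Cd<\frac{\pi_*}{1-\pi_*}.
\end{equation}

Most of the work in \cite{Manuel} goes into controlling the normalization of a product of likelihood vectors. We use a measure of information that does not depend on normalization. It obeys a linear children-to-parent bound with no error factor and no smallness assumption (Theorem~\ref{thm:flow}), and unsolvability follows by iterating that bound.

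\medskip

Section~\ref{sec:previous} discusses earlier work, and Section~\ref{sec:likelihoods} fixes the notation. Section~\ref{sec:contrast} defines the contrast, Section~\ref{sec:flow} bounds its flow from children to parent, and Section~\ref{sec:main} completes the proof. Section~\ref{sec:memory}, which the proof does not use, corrects the children-to-parent bound of \cite[Theorem~6.4]{Manuel}.

\section{Comparison with earlier results}\label{sec:previous}

The argument of \cite{Manuel} follows the $L_2(\pi)$-norm of the normalized likelihood vector up the tree. It expands a product over all subsets of children, linearizes the expansion by a polynomial inequality with a parameter $\epsilon$, estimates the normalizing factor separately, and finally chooses $\epsilon$ to meet two competing constraints. None of these steps is needed here. The polynomial inequality is in fact incorrect, so the original proof has a gap; see Section~\ref{sec:memory}.

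\medskip

Unsolvability for every pattern corresponds to uniqueness of the Gibbs measure \cite[Section~7.1]{Mossel}. A standard approach to uniqueness is to follow the ratio between the largest and the smallest entry of a vector, and we take that idea from the literature. The closest work is by Ihler, Fisher and Willsky \cite{IFW}, on belief propagation. They show that the logarithm of this ratio is subadditive under products and is contracted by a positive kernel. The contraction goes back to Birkhoff \cite{Birkhoff}; see also Mooij and Kappen \cite{MK}. Applied to the kernel $p_{ij}/\pi_j$, these results give our intermediate criterion $d\,\psi(P)<1$, so we do not claim that criterion as new. Together with Lemma~\ref{lem:psi}, they form the shortest route to Manuel's theorem from earlier results that we know of.

\medskip

The difficulty of that route lies in the contraction theorem. Its proof in \cite{MK} estimates Jacobians in quotient norms. Cohen and Fausti \cite[Theorem~2.6]{CF} prove it for $\tanh(H/4)$, where $H$ is Hilbert's projective metric, by fractional linear substitutions and a minimization; see \cite{EN} for another elementary proof. Our contrast is $\tanh(H/2)$, with $H$ the distance to the constant vector. We need only this one distance, and we do not need Birkhoff's optimal coefficient. The contraction then reduces to a single triangle inequality (Lemma~\ref{lem:channel}), with no logarithms, derivatives or optimization. This is the simplification offered here.

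\medskip

The other ingredients are classical. Lemma~\ref{lem:product} is the addition law of $\tanh$ in algebraic form. Subtracting a constant before applying the difference of two distributions is the device behind Dobrushin's coefficient \cite{Dobrushin}; in Lemma~\ref{lem:channel} the constant is a harmonic mean. Lemma~\ref{lem:psi} is a Cauchy--Schwarz estimate familiar from mixing times \cite[Chapter~12]{LP}. All three lemmas are proved in full.

\section{Likelihoods and unsolvability}\label{sec:likelihoods}

Fix a pattern $\partial$ of positive probability. The \emph{likelihood vector} of a node has as its $i$th entry the probability of the states observed at the leaves below that node, given that the node is in state $i$. It is nonnegative and nonzero. At a leaf showing state $j$ it is the unit vector $\bm{e}_j$, and at the root we denote it by $\rr$.

Suppose that the root has $k\le d$ children, with likelihood vectors $\al_1,\dots,\al_k$, reached through irreducible channels $P_1,\dots,P_k$. The $k$ subtrees are independent given the root state, which yields the pruning recursion \cite{Felsenstein}
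\begin{equation}\label{eq:pruning}
\rr=(P_1\al_1)\circ\cdots\circ(P_k\al_k).
\end{equation}
Here $\circ$ is the entrywise product. The same identity holds at every internal node.

We write $\langle\bm{x},\bm{y}\rangle_\pi:=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|_\pi$. A likelihood vector $\al$ has normalization $\at:=\al/(\bm{\pi}\cdot\al)$, and $\at-\one$ is the \emph{memory vector} of \cite{Manuel}. The assumption on $C$ is that every normalized likelihood vector satisfies
\begin{equation}\label{eq:C}
\|P\at-\one\|_\pi\le C\,\|\at-\one\|_\pi .
\end{equation}

\begin{definition}
The reconstruction problem is \emph{unsolvable} if $\max_\partial\|\rt-\one\|_\infty\to0$ as $g\to\infty$.
\end{definition}

The posterior at the root is proportional to $\bm{\mu}\circ\rt$, so in this case it tends to $\bm{\mu}$ uniformly over the patterns.

\section{The contrast of a likelihood vector}\label{sec:contrast}

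\begin{definition}
The \emph{contrast} of a nonzero vector $\bm{x}\ge0$ and the \emph{relative deviation} of a channel $P$ are
\[
\delta(\bm{x}):=\frac{\max_ix_i-\min_ix_i}{\max_ix_i+\min_ix_i}\in[0,1],
\qquad
\psi(P):=\max_{i,j}\Big|\frac{p_{ij}}{\pi_j}-1\Big| .
\]
\end{definition}

The contrast is unchanged by rescaling. Dividing $\bm{x}$ by the midpoint of its extreme entries, we may therefore assume that those entries are $1\pm\delta(\bm{x})$. We then call $\bm{x}$ \emph{balanced}. In the other direction, for any $z>0$ and $t\ge0$,
\begin{equation}\label{eq:test}
|x_i-z|\le tz\ \text{ for all } i\quad\Longrightarrow\quad\delta(\bm{x})\le t .
\end{equation}
This is trivial for $t\ge1$. For $t<1$ the hypothesis gives $(1-t)\max_ix_i\le(1+t)\min_ix_i$, which rearranges to $\delta(\bm{x})\le t$.

\section{Bounds of the flow of contrast}\label{sec:flow}

Eq.~\ref{eq:pruning} is built from two operations, and we treat them in turn.

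\begin{lemma}[Products]\label{lem:product}
If $\bm{x},\bm{y}\ge0$ and $\bm{x}\circ\bm{y}\ne\bm{0}$, then $\delta(\bm{x}\circ\bm{y})\le\delta(\bm{x})+\delta(\bm{y})$.
\end{lemma}

\begin{proof}
Take $\bm{x}$ and $\bm{y}$ balanced, with contrasts $s$ and $t$. Each $x_iy_i$ lies between the two numbers
\[
(1\pm s)(1\pm t)=(1+st)\pm(s+t).
\]
Apply Eq.~\ref{eq:test} with $z=1+st\ge1$.
\end{proof}

\begin{lemma}[Channels]\label{lem:channel}
If $\bm{x}\ge0$ is nonzero, then $\delta(P\bm{x})\le\psi(P)\,\delta(\bm{x})$.
\end{lemma}

\begin{proof}
Take $\bm{x}$ balanced, with contrast $t$, and put $h:=1-t^2$. From $1-t\le x_j\le1+t$ we get $(1-t)x_j\le h\le(1+t)x_j$, that is, $|x_j-h|\le tx_j$. Since $\sum_j(p_{ij}-\pi_j)=0$, every $i$ satisfies
\[
|(P\bm{x})_i-\bm{\pi}\cdot\bm{x}|
=\Big|\sum_j(p_{ij}-\pi_j)(x_j-h)\Big|
\le\sum_j\psi(P)\pi_j\,tx_j
=\psi(P)\,t\;\bm{\pi}\cdot\bm{x}.
\]
Apply Eq.~\ref{eq:test} with $z=\bm{\pi}\cdot\bm{x}=\bm{\pi}\cdot P\bm{x}>0$.
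\end{proof}

Applying the two lemmas to Eq.~\ref{eq:pruning} gives the bound that we will iterate.

\begin{theorem}[Root-children bound of the contrast]\label{thm:flow}
For any irreducible channels $P_1,\dots,P_k$ and any pattern of positive probability,
\[
\delta(\rr)\le\sum_{c=1}^k\psi(P_c)\,\delta(\al_c).
\]
\end{theorem}

\section{Bounds for the unsolvability problem}\label{sec:main}

It remains to compare $\psi(P)$ with $C$. For this, Eq.~\ref{eq:C} is needed only at the leaves.

\begin{lemma}\label{lem:psi}
If Eq.~\ref{eq:C} holds, then $\psi(P)\le C(1-\pi_*)/\pi_*$.
\end{lemma}

\begin{proof}
The normalized leaf vectors $\bm{u}_j:=\bm{e}_j/\pi_j$ satisfy $\|\bm{u}_j-\one\|_\pi^2=1/\pi_j-1\le(1-\pi_*)/\pi_*$. Stationarity gives $\langle\one,P\bm{u}_j-\one\rangle_\pi=0$. Hence, by Cauchy--Schwarz and Eq.~\ref{eq:C},
\[
\Big|\frac{p_{ij}}{\pi_j}-1\Big|
=\big|\langle\bm{u}_i-\one,\,P\bm{u}_j-\one\rangle_\pi\big|
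\le C\,\|\bm{u}_i-\one\|_\pi\|\bm{u}_j-\one\|_\pi
\le C\,\frac{1-\pi_*}{\pi_*}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be an irreducible, aperiodic Markov matrix satisfying Eq.~\ref{eq:C}, and suppose that
\[
Cd<\frac{\pi_*}{1-\pi_*}.
\]
Then $q:=d\,\psi(P)<1$, and every pattern on a $d$-ary tree with $g\ge1$ levels satisfies
\[
\|\rt-\one\|_\infty\le\frac{2q^g}{1-q^g}.
\]
The reconstruction problem is therefore unsolvable. In particular, it is unsolvable under Eq.~\ref{eq:old}.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:psi} gives $q<1$. Thus all $p_{ij}$ are positive, and every pattern has positive probability.

The leaves have contrast $1$. By Theorem~\ref{thm:flow}, the contrast at a node is at most $q$ times the largest contrast among its children. Hence $\delta(\rr)\le q^g$. Once $\rr$ is balanced, its entries and their average $\bm{\pi}\cdot\rr$ all lie in $[1-q^g,1+q^g]$, and dividing by this average gives the stated bound.

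Finally, Eq.~\ref{eq:old} implies Eq.~\ref{eq:new} because $1-\pi_*<\sqrt{1-\pi_*}$.
\end{proof}

This completes the proof of Manuel's theorem. Its two corollaries in \cite{Manuel} improve in the same way.

\begin{cor}
For an irreducible, aperiodic channel $P$, the reconstruction problem on a $d$-ary tree is unsolvable in each of the following cases.
\begin{itemize}
\item[a)] The largest singular value $\sigma_1$ of $P-\one\bm{\pi}^T$ satisfies $\sigma_1d\sqrt{\max_i\pi_i/\pi_*}<\pi_*/(1-\pi_*)$.
\item[b)] $P$ is reversible and $|\theta_1|d<\pi_*/(1-\pi_*)$, where $\theta_1$ has the largest modulus among the eigenvalues other than $1$.
\end{itemize}
\end{cor}

\begin{proof}
Let $\bm{m}=\at-\one$, so that $\bm{\pi}\cdot\bm{m}=0$ and $P\at-\one=P\bm{m}=(P-\one\bm{\pi}^T)\bm{m}$. Comparing $\|\cdot\|_\pi$ with the Euclidean norm gives Eq.~\ref{eq:C} with $C=\sigma_1\sqrt{\max_i\pi_i/\pi_*}$. A reversible $P$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, and $\bm{m}$ is orthogonal to $\one$, so in that case Eq.~\ref{eq:C} holds with $C=|\theta_1|$.
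\end{proof}

For the binary symmetric channel with second eigenvalue $\theta\in(0,1)$ and $C=\theta$, Eq.~\ref{eq:old} reads $d\theta<1/3$, while Eq.~\ref{eq:new} reads $d\theta<1$. The latter is the classical uniqueness threshold of the Ising model \cite[Chapter~12]{Georgii}. To see that it cannot be raised, take the all-zero pattern on the complete $d$-ary tree. Its root contrasts satisfy $t_0=1$ and $t_{g+1}=f(t_g)$, where $f(t)=\tanh(d\operatorname{artanh}(\theta t))$ is increasing. If $f'(0)=d\theta>1$, then $f(t)\ge t$ for some $t\in(0,1)$, and so $t_g\ge t$ for all $g$.

\section{A corrected bound of the memory vector}\label{sec:memory}

The children-to-parent bound of \cite{Manuel} is presented there as a central result in its own right. We show that it cannot be proved as stated, and then repair it.

Let the root have $d$ children, whose channels $P_c$ share the equilibrium distribution $\bm{\pi}$ and satisfy Eq.~\ref{eq:C} with constants $C_c$. Put
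\[
\bm{y}:=(P_1\at_1)\circ\cdots\circ(P_d\at_d),\qquad
D:=\bm{\pi}\cdot\bm{y},\qquad
B:=\sum_cC_c\|\at_c-\one\|_\pi ,
\]
so that $\bm{y}=D\rt$. Theorem~6.4 of \cite{Manuel} assumes that, for some $\epsilon>0$,
\begin{equation}\label{eq:hyp}
\sum_cC_c\le\frac{\pi_*}{\sqrt{1-\pi_*}}\,S,\qquad\text{where } S:=\frac{4\epsilon}{1+2\epsilon}\in(0,2).
\end{equation}
It asserts that
\begin{equation}\label{eq:claims}
D\|\rt-\one\|_\pi<(1+\epsilon)B
\qquad\text{and}\qquad
\|\rt-\one\|_\pi<\frac{1+\epsilon}{1-\frac{4\epsilon^2}{1+2\epsilon}}\,B,
\end{equation}
the second for $\epsilon<(1+\sqrt5)/4$. Both rest on the inequality $(1+S/d)^d<1+(1+\epsilon)S$ of \cite[Lemma~6.1]{Manuel}, whose proof replaces $n!$ by $2^n$ although only $n!\ge2^{n-1}$ holds in general. For $\epsilon=1/2$, the value used to deduce unsolvability, that inequality fails at $d=6$.

\begin{prop}
Both inequalities of Eq.~\ref{eq:claims} can fail under Eq.~\ref{eq:hyp}, with $d=3$ and $B>0$.
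\end{prop}

\begin{proof}
Let $\bm{\pi}=(\eta,1-\eta)$ with $\eta\le1/2$, and let $P_c=\theta I+(1-\theta)\one\bm{\pi}^T$ with $\theta\in(0,1)$, so that $C_c=\theta$. Let all $d$ children be leaves in state $0$. Then $\at_c=(1/\eta,0)$ and $P_c\at_c=(u,v)$, where $v=1-\theta$ and $u=v+\theta/\eta$. On two states we have $\|\bm{x}-(\bm{\pi}\cdot\bm{x})\one\|_\pi=\sqrt{\eta(1-\eta)}\,|x_0-x_1|$, and therefore
\begin{equation}\label{eq:example}
\frac{D\|\rt-\one\|_\pi}{B}=\frac{u^d-v^d}{d(u-v)},
\qquad D=\eta u^d+(1-\eta)v^d .
\end{equation}
Choose $d=3$, $\eta=10^{-2}$, $\theta=10^{-4}$ and $\epsilon=0.008$. Eq.~\ref{eq:hyp} holds because $d\theta=0.03\,\eta$ and $S>0.03$. With $u=1.0099$ and $v=0.9999$, the ratio in Eq.~\ref{eq:example} exceeds $1.0098$, and $D<1.0001$. Both left sides in Eq.~\ref{eq:claims} thus exceed $1.009B$, while both right sides are below $1.0083B$.
\end{proof}

The proof of item a) below is the argument of \cite{Manuel}, shortened and with the correct constant.

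\begin{theorem}[Root-children bound of the memory vector]\label{thm:memory}
Assume Eq.~\ref{eq:hyp}, or only that $\sum_cC_c\le S\pi_*/(1-\pi_*)$. With $\kappa:=(e^S-1)/S$,
\begin{itemize}
\item[a)] $D\|\rt-\one\|_\pi\le\kappa B$;
\item[b)] $\|\rt-\one\|_\pi\le\kappa B/(1-S^2/4)$.
\end{itemize}
Even under Eq.~\ref{eq:hyp}, no smaller constant depending only on $S$ can replace $\kappa$ in a).
\end{theorem}

\begin{proof}
Let $\bm{m}_c:=P_c\at_c-\one=(P_c-\one\bm{\pi}^T)\at_c$. Its entries satisfy $|m_{c,i}|\le\psi(P_c)\,\bm{\pi}\cdot\at_c=\psi(P_c)$. Hence $s_i:=\sum_c|m_{c,i}|\le S$ by Lemma~\ref{lem:psi}. By convexity of the exponential,
\[
|y_i-1|\le\prod_c(1+|m_{c,i}|)-1\le e^{s_i}-1\le\kappa s_i .
\]
Since $D\one$ is the constant vector closest to $\bm{y}$ in $L_2(\pi)$, item a) follows from
\[
D\|\rt-\one\|_\pi=\|\bm{y}-D\one\|_\pi\le\|\bm{y}-\one\|_\pi\le\kappa\sum_c\|\bm{m}_c\|_\pi\le\kappa B .
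\]

For b), fix $i$ and let $a$ and $b$ be the sums of the positive and of the negative parts of the numbers $m_{c,i}$, so that $a,b\ge0$ and $a+b\le S$. The factors $1+m_{c,i}$ exceeding $1$ have product at least $1+a$. The others lie in $[0,1]$ and have product at least $\max\{0,1-b\}$. Thus
\[
y_i\ge(1+a)(1-b)\ge1+\sum_cm_{c,i}-S^2/4 .
\]
As $\bm{\pi}\cdot\bm{m}_c=0$, averaging gives $D\ge1-S^2/4$, and b) follows from a).

For the last claim, take $\theta=S\eta/d$ in Eq.~\ref{eq:example}, so that Eq.~\ref{eq:hyp} holds. As $\eta\to0$, the ratio tends to $((1+S/d)^d-1)/S$, and this tends to $\kappa$ as $d\to\infty$.
\end{proof}

In terms of $\epsilon$, we have
\[
\kappa=\sum_{n\ge0}\frac{S^n}{(n+1)!}<\sum_{n\ge0}\Big(\frac S2\Big)^n=1+2\epsilon,
\qquad
\frac{S^2}{4}<\frac{4\epsilon^2}{1+2\epsilon}.
\]
So for $B>0$ both inequalities of Eq.~\ref{eq:claims} become true when the factor $1+\epsilon$ is replaced by $1+2\epsilon$. For $B=0$ both sides vanish. At $\epsilon=1/2$, item b) has constant $4(e-1)/3$, which is below the constant $3$ used in \cite{Manuel}. Theorem~\ref{thm:memory} therefore also closes the gap in the original proof of unsolvability.

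\end{document}
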